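# Long-term Forecasting with Few Features: The Optimal Width of the Covariate Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The TiDE forecaster compresses the covariates of every time-step to a few numbers, using one shared map. We ask how many numbers are needed when the data come from a linear dynamical system. Let the transition matrix satisfy $0\preceq A\preceq\gamma I$ with $\gamma\le1$, let the horizon be $H$, and let the noise variance be $\sigma^2$. We prove that the width needed for excess mean squared error $\varepsilon$ has leading term $\pi^{-2}\log T\,\log(T/\varepsilon)$, where $T=\min\{1/(1-\gamma),\,H+\sigma^2/\varepsilon\}$. A linear model attains this width, and the lower bound covers every continuous projection followed by any network. Without noise and at short horizons, we find the exact exponential rate of linear projections for every regular spectral set in the open unit disc. The exponent is the maximum of the set's Green function on the unit circle, whereas Chebyshev and Faber preconditioning attain its mean.

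## 1 Introduction

Covariates such as prices, promotions and weather often carry much of the information in a forecasting problem. They are expensive for a dense model, since $r$ covariates over a look-back $L$ and a horizon $H$ make $(L+H)r$ inputs. TiDE (Das et al., 2023) avoids this cost with a *feature projection*, which sends each covariate vector to $w\ll r$ numbers. The rest of the network sees the covariates only through these numbers. The width $w$, called `temporalWidth`, is set to 4 throughout that paper.

Das et al. analyze a linear analogue of TiDE on linear dynamical systems (LDS), but that analogue keeps all the covariates. It is not clear that a narrow projection is harmless. Each lag of an LDS can depend on a different combination of covariates, while the projection is the same at all lags. On the other hand, past outputs reveal part of what the projection discards.

In this paper we determine the necessary width. Our *main contributions* are the following.

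- We show that the optimal width is $\pi^{-2}\log T\log(T/\varepsilon)$ up to an explicit error term, uniformly in all parameters. It does not depend on the number of covariates, the hidden dimension or the length of the history. Non-linear projections cannot improve the constant.
- For noiseless one-step forecasting, we show that the optimal error of linear or bias-free ReLU projections is the reciprocal of a Chebyshev polynomial, within a factor $2\sqrt{w+1}$. For $\gamma=1$ it decays like $(3+2\sqrt2)^{-w}$, compared with $4^{-w}$ for polynomial preconditioning.
- We find the exact exponential rates for general spectra, with and without noise. For spectra that avoid a wedge of angle $\delta$, the noiseless exponent improves from order $\delta^2$ to order $\delta$.

## 2 Background and Related Work

Earlier dimension-free predictors are either *spectral* or *autoregressive*. Both give upper bounds on the width, because a scalar prediction $\sum_{i\le w}M_i(k_i*x)$ made with $w$ fixed filters $k_i$ uses only the features $M_ix_t$.

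Spectral filtering (Hazan et al., 2017) uses $O(\log N\log(N/\varepsilon))$ filters on a history of length $N$. It rests on the singular value bounds of Beckermann and Townsend (2017), and Rashidinejad et al. (2020) relate it to Kolmogorov widths. We replace $N$ by the effective memory $T$, find the leading constant, and prove a matching lower bound.

Sequence preconditioning (Marsden and Hazan, 2025; 2026) is the closest work to our noiseless results. It filters the outputs with a monic Chebyshev or Faber polynomial that is small on the spectrum. Its rate is therefore the logarithmic capacity of the spectral set. Our model contains it as a special case.

Ran-Milo et al. (2026) bound the number of fixed filters from below, for delay lines and bounded coefficients. Our lower bounds allow features tailored to the system and arbitrary processing afterwards. Compressing the inputs of a linear system is also studied as port reduction in circuit simulation (e.g. Xu et al., 2026), where measured outputs play no role.

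We borrow several ideas from approximation and prediction theory. Lower bounds through Borsuk's theorem follow Fisher and Micchelli (1980) and DeVore et al. (1989). Tapered node densities appear in Ganelius (1979) and Trefethen et al. (2021), and approximation with a single repeated pole in Andersson (1981). Filters of the form $f_{<H}/f$ come from Wiener–Kolmogorov prediction. Theorem 5.3(a) is a forecasting version of classical $n$-width asymptotics (Widom, 1972), and we include it for comparison with part (b).

## 3 Problem Setting

### 3.1 Notation

We identify a power series $f=\sum_jf_jz^j$ with the filter $(f*x)_t=\sum_jf_jx_{t-j}$, and write $f_{<H}=\sum_{j<H}f_jz^j$. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient sequence. The maximum of $|f|$ is $\|f\|_\infty$ on the unit circle and $\|f\|_E$ on a set $E$. Vectors carry the Euclidean norm. The Chebyshev polynomial of degree $w$ is $\mathrm{Ch}_w$.

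The Mahler measure of $U=c\prod_k(z-a_k)$ is $\mathsf M(U)=|c|\prod_k\max(1,|a_k|)$. It equals the geometric mean of $|U|$ on the unit circle.

A Blaschke product of degree $w$ is $b=\prod_{k=1}^w\frac{z-a_k}{1-\bar a_kz}$ with $|a_k|<1$. The mean of $|b'|$ on the circle is $w$. Hardy's inequality $\sum_j|f_j|/(j+1)\le\pi\|f\|_{H^1}$, applied to $b'$, therefore gives
$$\|b\|_1\le1+\pi w.\tag{1}$$

We use the Borsuk–Ulam theorem in the following form. A continuous odd map into $\mathbb R^k$, defined on a sphere of a real normed space of dimension greater than $k$, has a zero.

### 3.2 Forecasting from Projected Covariates

**Definition 3.1.** An LDS $(A,B,C)$ maps covariates $x_t$ to the scalar series
$$y_t=\bar y_t+\xi_t,\qquad\bar y_t=\sum_{j\ge0}CA^jBx_{t-j},$$
where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$. The class $\mathcal H(E)$ contains all systems, of any dimensions, in which $A$ is normal with spectrum in $E$ and $\|B\|_F,\|C\|_F\le1$.

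We consider two kinds of spectral set.

- $E=[0,\gamma]$ with $0<\gamma\le1$, and all quantities real. These are the matrix constraints of Das et al., with $\gamma=1$ also allowed. A direct term $Dx_t$ costs at most one more feature, so we omit it.
- $E$ a compact subset of the open unit disc, and all quantities complex. The real and imaginary parts of $\xi_t$ are then independent $\mathcal N(0,\sigma^2)$.

The covariates $(x_t)_{t\le H}$ may be any sequence with $\|x_t\|\le1$ and $\sum_t\|x_t\|<\infty$. We place no bound on this sum, so the history can be arbitrarily long.

**Definition 3.2.** A forecaster of width $w$ consists of a continuous map $\phi$ from covariate vectors to $w$ scalars and a measurable map
$$\big((y_t)_{t\le0},\ (\phi(x_t))_{t\le H}\big)\longmapsto\hat y_{1:H}.$$
Both may depend on the system. Its risk is the worst-case excess mean squared error
$$\sup_x\frac1H\sum_{t=1}^H\mathbb E|\hat y_t-\bar y_t|^2.$$

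Let $\mathcal R_w$ be the supremum over $\mathcal H(E)$ of the infimum of the risk over forecasters of width $w$. The *optimal width* is $W(\varepsilon)=\min\{w:\mathcal R_w\le\varepsilon\}$.

Restricting $\phi$ to be positively homogeneous or linear defines $\mathcal R_w^{\rm hom}$ and $\mathcal R_w^{\rm lin}$. Thus $\mathcal R_w\le\mathcal R_w^{\rm hom}\le\mathcal R_w^{\rm lin}$. TiDE's residual block is continuous. Without biases it is positively homogeneous up to its layer norm, which can be absorbed into the second map.

## 4 Model

All our upper bounds use one linear model. It is specified by a monic polynomial $p$ of degree $w$, a polynomial $s$ of degree at most $w$ with no zeros on $E$, and a filter $\psi$. Put $R=p/s$, $p^*(z)=z^wp(1/z)$ and $s^*(z)=z^ws(1/z)$.

### 4.1 Encoding

**Feature Projection.** The features are
$$\tilde x^{(i)}_t=CA^is(A)^{-1}Bx_t,\qquad0\le i<w.$$
This is the only part of the model that depends on the system.

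### 4.2 Decoding

The polynomial $p^*(z)s(\lambda)-p(\lambda)s^*(z)$ vanishes when $\lambda z=1$. It therefore equals $(1-\lambda z)\sum_{i<w}k_i(z)\lambda^i$ for some polynomials $k_i$. Equivalently,
$$\frac{p^*(z)}{1-\lambda z}=\sum_{i<w}k_i(z)\frac{\lambda^i}{s(\lambda)}+R(\lambda)\frac{s^*(z)}{1-\lambda z}.\tag{2}$$
We require $q=\psi p^*$ to satisfy $q\equiv1\pmod{z^H}$, and predict
$$\hat y=(1-q)*y+\sum_{i<w}(\psi k_i)*\tilde x^{(i)}.$$
For $t\le H$ this uses outputs only up to time 0. Polynomial preconditioning is the case $H=1$, $s=\psi=1$.

**Proposition 4.1 (Risk of the linear model).** Suppose $\|\psi\|_1<\infty$. If $E=[0,1]$, suppose also that $\|\psi/(1-z)\|_1<\infty$. Then
$$\mathcal R_w^{\rm lin}\le\mathbb E|\xi_0|^2\,\|q-1\|_2^2+\sup_{\lambda\in E}|R(\lambda)|^2\Big\|\frac{\psi s^*}{1-\lambda z}\Big\|_1^2.\tag{3}$$
Up to any positive slack, the bound holds with a finite look-back that does not depend on the system.

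*Proof.* First let $\psi$ be a polynomial. By (2),
$$\hat y-\bar y=(1-q)*\xi-\big[\psi s^*\,CR(A)(I-zA)^{-1}B\big]*x.$$
In an orthonormal eigenbasis of $A$, the entries $C_i$ and rows $B_i$ satisfy $\sum_i|C_i|\|B_i\|\le1$. This gives (3).

In general, truncate $\psi$ at degree $L\ge H$, or truncate $\psi/(1-z)$ if $E=[0,1]$. The congruence for $q$ is preserved. The right side of (3) converges as $L\to\infty$, because $\|1/(1-\lambda z)\|_1$ is bounded on compact subsets of the open disc and
$$\Big\|\frac{1-z}{1-\lambda z}\Big\|_1\le2\qquad(0\le\lambda\le1).\tag{4}$$
∎

## 5 Theoretical Results

We state the results here and prove them in Appendix A.

### 5.1 Long-Term Forecasting

**Theorem 5.1 (Optimal width).** Let $E=[0,\gamma]$, $H\ge1$, $\sigma\ge0$ and $0<\varepsilon\le1$. Put
$$T=\min\Big\{\frac1{1-\gamma},\ H+\frac{\sigma^2}\varepsilon\Big\},\qquad\ell=3+\log\frac T\varepsilon.$$
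Then, with an absolute implied constant,
$$W(\varepsilon)=\frac1{\pi^2}\log T\,\log\frac T\varepsilon+O(\ell\log\ell).$$
The model of Section 4 attains the upper bound.

The first term dominates whenever $\log T/\log\ell\to\infty$. For $\gamma=1$ this has three consequences.

- At fixed accuracy and noise, $W\sim\pi^{-2}\log^2H$ as $H\to\infty$.
- At a fixed horizon and any fixed $\sigma>0$, $W\sim2\pi^{-2}\log^2(1/\varepsilon)$ as $\varepsilon\to0$.
- In the latter limit, all horizons up to $\sigma^2/\varepsilon$ need the same width to leading order.

### 5.2 Noiseless Forecasting

Exact past outputs reduce the width from order $\log^2(1/\varepsilon)$ to order $\log(1/\varepsilon)$.

**Theorem 5.2 (Noiseless risk).** Let $E=[0,\gamma]$, $\sigma=0$ and $w,H\ge1$. Then
$$\frac1{H(w+1)\,\mathrm{Ch}_w(1+2/\gamma)^2}\le\mathcal R_w^{\rm hom}\le\mathcal R_w^{\rm lin}\le\frac{4\binom{2w+H}{H-1}^2}{\mathrm{Ch}_w(1+2/\gamma)^2}.$$

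For $H=o(w)$, each feature thus multiplies the root mean squared error by $\frac{\sqrt{1+\gamma}-1}{\sqrt{1+\gamma}+1}$ asymptotically. At TiDE's width $w=4$, the optimal one-step error is at most $2/577$ for every system with $0\preceq A\preceq I$ in our class.

### 5.3 General Spectra

Complex eigenvalues model seasonality. Let $E$ be a compact subset of the open unit disc, and let $\Omega$ be the component of its complement that contains $\infty$. We assume that $E$ has positive logarithmic capacity $\operatorname{cap}E$ and that $\Omega$ is regular for the Dirichlet problem. Any finite union of non-degenerate continua qualifies.

Let $g$ be the Green function of $\Omega$ with pole at $\infty$, and put $g^*=\max_{|a|=1}g(a)$. The hyperbolic capacity of $E$ is
$$\operatorname{caph}E=\lim_{w\to\infty}\ \inf_b\|b\|_E^{1/w},$$
where $b$ ranges over Blaschke products of degree $w$. By submultiplicativity the limit exists and equals the infimum over $w$. It lies in $[\frac12\operatorname{cap}E,1)$.

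**Theorem 5.3 (Exact rates).** Let $w\to\infty$.

(a) If $\sigma>0$, then $(\mathcal R_w)^{1/2w}$ and $(\mathcal R_w^{\rm lin})^{1/2w}$ tend to $\operatorname{caph}E$, uniformly in $H$.

(b) If $\sigma=0$ and $H=o(w)$, then $(\mathcal R_w^{\rm lin})^{1/2w}\to e^{-g^*}$.

**Comparison with Polynomials.** A monic polynomial of degree $w$ has $\|p\|_E\ge(\operatorname{cap}E)^w$, and $-\log\operatorname{cap}E$ is the mean of $g$ on the unit circle. So part (b) strictly improves on polynomial preconditioning unless $g$ is constant on the circle. The optimal rate comes from placing all poles of $R$ near a frequency where $g$ is largest. The price is a longer look-back.

**Wedges.** Marsden and Hazan (2026) study spectra with $|\arg\lambda|\le\pi-\delta$. Take $E=\{|\lambda|\le\gamma,\ |\arg\lambda|\le\pi-\delta\}$ with $\gamma<1$ and $\delta\le\pi/2$. Its outer arc has capacity $\gamma\cos(\delta/2)$, so the polynomial exponent is $O(\delta^2)$ as $\gamma\to1$. However, $g$ is positive and harmonic on the disc of radius $\sin\delta$ about $-1$, and $g(a)\ge\log|a|$. Harnack's inequality gives
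$$g^*\ge g(-1)\ge\tfrac13\log\big(1+\tfrac12\sin\delta\big),$$
which has order $\delta$ uniformly in $\gamma$.

## 6 Conclusion

For systems with $0\preceq A\preceq I$, a shared projection of polylogarithmic width loses almost nothing. The width is set by an effective memory that combines the spectral gap, the horizon and the noise, and non-linearity does not reduce its leading term.

Our results concern what a forecaster can represent, for scalar outputs and observation noise. They do not address training. The noiseless lower bounds assume a homogeneous or linear projection, and we do not know whether a general continuous projection can beat them. The exact noiseless rate when $H$ is proportional to $w$ also remains open.

## References

- J.-E. Andersson. Approximation of $e^{-x}$ by rational functions with concentrated negative poles. *J. Approx. Theory*, 1981.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
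- A. Das, W. Kong, A. Leach, S. Mathur, R. Sen and R. Yu. Long-term forecasting with TiDE: Time-series Dense Encoder. arXiv:2304.08424, 2023.
- R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- S. Fisher and C. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 1980.
- T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. *Anal. Math.*, 1979.
- E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.
- A. Marsden and E. Hazan. Universal sequence preconditioning. arXiv:2502.06545, 2025.
- A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
- Y. Ran-Milo, A. Assos and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.
- P. Rashidinejad, J. Jiao and S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.
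- E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- L. N. Trefethen, Y. Nakatsukasa and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.*, 2021.
- H. Widom. Rational approximation and $n$-dimensional diameter. *J. Approx. Theory*, 1972.
- Y. Xu et al. FlexRC: A flexible multi-point model order reduction method for many-port RC networks. arXiv:2607.05934, 2026.

## A Analysis under Linear Dynamical Systems

All lower bounds use *diagonal systems*. Given distinct nodes $\lambda_i\in E$ and positive weights $\alpha_i$ summing to 1, take $A=\operatorname{diag}(\lambda_i)$, $B=\operatorname{diag}(\sqrt{\alpha_i})$ and $C=(\sqrt{\alpha_i})_i$. This system lies in $\mathcal H(E)$. Covariates $x_t=c_tv$ produce $\bar y=F_v*c$, where
$$F_v(z)=\sum_i\frac{\alpha_iv_i}{1-\lambda_iz}.$$
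We also write
$$\Pi_i=\prod_{k\ne i}\Big|\frac{\lambda_i-\lambda_k}{1-\bar\lambda_k\lambda_i}\Big|.$$

### A.1 Proof of Theorem 5.1

There are three steps. We first solve a weighted extremal problem for Blaschke products. We then show that well-separated nodes defeat every continuous projection. Finally we choose the parameters in the two bounds.

**Lemma A.1 (Tapered nodes).** Let $0<\theta<1$ and $\eta=e^{-\kappa}$ with $\kappa\in\mathbb R$. Put $\Lambda=\log\frac{1+\theta}{1-\theta}$, $M=\Lambda+\kappa$ and $N=\Lambda(\Lambda+2\kappa)/\pi^2$.

(a) If $\kappa\ge1$, there is a Blaschke product $b$ of degree at most $N+2M+4$, with zeros in $[0,\theta]$, such that $|b(\lambda)|\le17M\eta(1-\lambda)$ on $[0,\theta]$.

(b) If $N\ge0$, there are $\lfloor N\rfloor+1$ distinct nodes in $[0,\theta]$ with $\Pi_i\ge\eta(1-\lambda_i)/6$ for every $i$.

*Proof.* Write $\lambda=\tanh(a/2)$ with $a\in[0,\Lambda]$, so that $e^{-a}\le1-\lambda\le2e^{-a}$. A Blaschke factor with its zero at coordinate $a'$ has modulus $e^{-K(a-a')}$, where
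$$K(u)=\log\coth\frac{|u|}2=2\sum_{j\text{ odd}}\frac{e^{-j|u|}}j.$$
The series gives $\int_{\mathbb R}K=\pi^2/2$, $\int_0^\infty uK(u)\,du<3$, and $K(a+u)\le e^{-u}K(a)$ for $a,u>0$. Also $K(u)\le\log(3/|u|)$ for $|u|\le1$. Let $\rho(a)=2(a+\kappa)/\pi^2$. Then $\int_0^\Lambda\rho=N$ and
$$\int_{\mathbb R}K(a-a')\rho(a')\,da'=a+\kappa.\tag{5}$$

(a) Split $[0,\Lambda]$ into $\lceil N\rceil$ cells of $\rho$-mass at most 1. Put a zero at every cell endpoint, and $\lceil M\rceil$ further zeros at each of $0$ and $\Lambda$. Fix $a$ in the interior of a cell. We bound the parts of the integral (5).

- The half-lines $a'<0$ and $a'>\Lambda$ contribute at most $MK(a)$ and $MK(\Lambda-a)$.
- A cell not containing $a$ contributes at most $K(a-a')$, where $a'$ is its endpoint nearest to $a$. Different cells use different endpoints.
- Since $\rho\le M$ on $[0,\Lambda]$, the cell containing $a$ contributes at most $2M\int_0^{1/(2M)}\log(3/u)\,du=\log(6eM)$.

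Hence $-\log|b(\lambda)|\ge a+\kappa-\log(6eM)$, which proves (a).

(b) On $[\max(0,-\kappa),\Lambda]$ the density $\rho$ is non-negative and has mass at least $N$. Choose $\lfloor N\rfloor+1$ points $a_i$ there, with unit mass between neighbours. For $k\ne i$, the value $K(a_i-a_k)$ is at most the integral of $K(a_i-\cdot)\rho$ over the cell adjacent to $a_k$ on the side of $a_i$. Therefore
$$-\log\Pi_i\le\frac2{\pi^2}\int_{\mathbb R}K(u)\big(a_i+\kappa+\max(u,0)\big)\,du\le a_i+\kappa+1.$$
This gives $\Pi_i\ge\eta(1-\lambda_i)/(2e)$. ∎

**Proposition A.2 (Lower bound for continuous projections).** Let $\lambda_0,\dots,\lambda_w\in E$ be distinct, with $|\lambda_i|\le\theta<1$. Suppose $m>0$ and an integer $n\ge1$ satisfy
$$m\le(w+1)^{-3/2}\min_i\frac{\Pi_i}{1-|\lambda_i|^2},\qquad\frac{\theta^n}{1-\theta}\le\frac m4.$$
If $2n\le H$ or $nm^2\le\sigma^2$, then $\mathcal R_w\ge m^2/64$.

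*Proof.* Use the diagonal system with equal weights, and fix a forecaster. Multiply $\sum_i\alpha_iv_i/(\zeta-\lambda_i)$ by the Blaschke product with zeros $\lambda_0,\dots,\lambda_w$. The result is analytic on the closed disc and has modulus $|F_v(1/\zeta)|$ on the circle. Its modulus at $\lambda_i$ is $\alpha_i|v_i|\Pi_i/(1-|\lambda_i|^2)$. The maximum principle gives $\|F_v\|_\infty\ge m\|v\|$.

Thus $\{v:\|F_v\|_\infty=m\}$ is a sphere of a norm, and it lies in the Euclidean unit ball. By Borsuk–Ulam it contains a point $v$ with $\phi(v)=\phi(-v)$.

Let $c_t\in\{-1,1\}$ for $t_0\le t\le H$, and let $c_t=0$ for $t<t_0$. The sequences $(c_tv)$ and $(-c_tv)$ have the same features and opposite outputs $\pm\bar y$.

To make $\bar y$ large, pick $\omega$ with $|F_v(e^{-i\omega})|=m$. Draw a uniform phase $\vartheta$, and then independent signs $c_t$ with means $\cos(\omega t+\vartheta)$. The $j$-th coefficient of $F_v$ has modulus at most $\theta^j$. So for $t\ge t_0+n$, the conditional mean $\mathbb E[\bar y_t\mid\vartheta]$ is within $m/4$ of
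$$\tfrac12F_v(e^{-i\omega})e^{i(\omega t+\vartheta)}+\tfrac12F_v(e^{i\omega})e^{-i(\omega t+\vartheta)}.$$
This expression has root mean square at least $m/2$. By Jensen's inequality, $\mathbb E|\bar y_t|^2\ge m^2/16$ for these $t$.

For fixed signs, let $\tau$ be one minus the total variation distance between the two laws of $(y_t)_{t\le0}$. Since $|\hat y-\bar y|^2+|\hat y+\bar y|^2\ge2|\bar y|^2$, the risk is at least $\tau H^{-1}\sum_{t=1}^H|\bar y_t|^2$.

If $2n\le H$, take $t_0=1$. Then $\tau=1$, and at least half of the horizon has $t\ge t_0+n$.

If $nm^2\le\sigma^2$, take $t_0=1-n$, so the whole horizon has $t\ge t_0+n$. By causality and Parseval's identity, $\sum_{t\le0}|\bar y_t|^2\le nm^2\le\sigma^2$ for all signs. Hence $\tau\ge2\Pr(\mathcal N(0,1)>1)>1/4$.

In both cases, averaging over the signs proves the claim. ∎

We may assume that $\ell$ exceeds a large absolute constant $\ell_0$. Otherwise the lower bound is trivial. The upper bound then follows by replacing $\varepsilon$ with $\varepsilon e^{-\ell_0}$, which moves $\ell$ into $[\ell_0,3\ell_0]$. Write $W_0=\pi^{-2}\log T\log(T/\varepsilon)$.

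**Lower Bound.** If $T\le\ell^3$, then $W_0=O(\ell\log\ell)$ and there is nothing to prove. Otherwise take
$$\theta=1-\ell^2/T\le\gamma,\qquad\eta=108\ell^3\sqrt\varepsilon,\qquad m=9\sqrt\varepsilon,\qquad n=\lceil T/\ell\rceil.$$
Then $N=W_0+O(\ell\log\ell)$, and we may assume $N\ge0$. Let $w=\lfloor N\rfloor$, so that $w+1\le\ell^2$. The nodes of Lemma A.1(b) satisfy
$$\frac{\Pi_i}{1-\lambda_i^2}\ge\frac\eta{12}\ge(w+1)^{3/2}m.$$
Also $\theta^n/(1-\theta)\le Te^{-\ell}\le\varepsilon\le m/4$.

By the definition of $T$, either $H\ge T/2\ge2n$ or $\sigma^2\ge\varepsilon T/2\ge nm^2$. Proposition A.2 gives $\mathcal R_w\ge81\varepsilon/64$. Since $\mathcal R_w$ is non-increasing in $w$, we get $W(\varepsilon)>\lfloor N\rfloor$.

**Upper Bound.** Put $\delta=1/(\ell^5T)$, $\beta=1-\delta$, $\theta=\sqrt\beta$ and $\eta=\sqrt\varepsilon/\ell^5$. Lemma A.1(a) gives a Blaschke product $b$ with zeros $\theta\nu_1,\dots,\theta\nu_w$, where $\nu_k\in[0,1]$. Its degree satisfies $w\le W_0+O(\ell\log\ell)$ and $w+1\le\ell^2$, and
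$$|b(\lambda)|\le\sqrt\varepsilon\,\ell^{-3}(1-\lambda)\quad\text{on }[0,\theta].\tag{6}$$

*Case 1: $T=1/(1-\gamma)$.* Here $\gamma\le\theta$. Take $R=b$ and $\psi=1/p^*$, so that $q=1$ and $\psi s^*=b$. By (1), (3) and (6), $\mathcal R_w^{\rm lin}\le\pi^2\varepsilon/\ell^2<\varepsilon$.

*Case 2: $T=H+\sigma^2/\varepsilon$.* Now the slow modes must be read from the look-back without amplifying the noise. Set $\nu_0=1$ and
$$p=\prod_{k=1}^w(\lambda-\nu_k),\qquad s=\prod_{k=1}^w(1-\beta\nu_k\lambda),$$
$$f=\prod_{k=0}^w\frac{1-\beta\nu_kz}{1-\nu_kz},\qquad\psi=\frac{(1-z)f_{<H}}{\prod_{k=0}^w(1-\beta\nu_kz)}.$$
Then $q=f_{<H}/f\equiv1\pmod{z^H}$, and Proposition 4.1 applies.

We start with the noise term. Each factor of $f$ equals $1+\delta\sum_{j\ge1}\nu_k^jz^j$. Hence every partial product, truncated below degree $H$, has $\ell^1$ norm at most $(1+\delta H)^{w+1}\le2$. Telescoping gives $0\le f_j\le2\ell^2\delta$ for $1\le j<H$. As $\delta H\le1$, we obtain
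$$\|f_{<H}\|_1\le2,\qquad\|f_{<H}-1\|_2\le2\ell^2\sqrt\delta.$$

Each factor of $1/f$ equals $1-\delta\nu_kz/(1-\beta\nu_kz)$, which is within $\sqrt\delta$ of 1 in $\ell^2$. Its modulus on the circle is at most $1/\theta$, because there
$$|1-\beta\nu z|^2-\beta|1-\nu z|^2=(1-\beta)(1-\beta\nu^2)\ge0.$$
Since $\theta^{-(w+1)}\le2$, we get $\|1/f\|_\infty\le2$, and telescoping gives $\|1/f-1\|_2\le2\ell^2\sqrt\delta$. Writing $q-1=(f_{<H}-1)/f+(1/f-1)$ and using $\sigma^2\le\varepsilon T$ yields
$$\sigma^2\|q-1\|_2^2\le36\ell^4\delta\sigma^2\le36\varepsilon/\ell.$$

For the second term of (3), note that
$$\frac{\psi s^*}{1-\lambda z}=f_{<H}\cdot\prod_{k=1}^w\frac{z-\beta\nu_k}{1-\beta\nu_kz}\cdot\frac{1-z}{(1-\beta z)(1-\lambda z)}.$$
The first two factors have $\ell^1$ norms at most $2$ and $\pi\ell^2$. By (4), the third has norm at most $2/\max(\delta,1-\lambda)\le4/(1-\theta\lambda)$. Moreover $R(\lambda)=\theta^{-w}b(\theta\lambda)$, so (6) gives
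$$|R(\lambda)|\le2\sqrt\varepsilon\,\ell^{-3}(1-\theta\lambda)\quad\text{on }[0,1].$$
Altogether, $\mathcal R_w^{\rm lin}\le36\varepsilon/\ell+(16\pi)^2\varepsilon/\ell^2<\varepsilon$. This proves Theorem 5.1. ∎

### A.2 Proof of Theorem 5.2

The lower bound uses covariates that leave no trace in the past outputs. The upper bound uses a Chebyshev polynomial with its pole moved towards $-1$.

For a diagonal system with nodes $\lambda_0,\dots,\lambda_n$, let $\chi(\zeta)=\prod_i(\zeta-\lambda_i)$. The relations
$$\sum_i\frac{\alpha_iv_i}{\zeta-\lambda_i}=\frac{U(\zeta)}{\chi(\zeta)},\qquad\alpha_iv_i=\frac{U(\lambda_i)}{\chi'(\lambda_i)}\tag{7}$$
define a linear bijection $U\mapsto v(U)$ from polynomials of degree at most $n$ to covariate vectors.

**Lemma A.3 (Hiding an input from the look-back).** Let $v=v(U)\ne0$, and suppose $\phi(cv)=\phi(-cv)$ for all scalars $c$. Then every forecaster using $\phi$ has risk at least $\mathsf M(U)^2/(H\|v\|^2)$.

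*Proof.* Normalize so that $\|v\|=1$. By (7), $F_v=z^nU(1/z)/\prod_i(1-\lambda_iz)$. Factor the numerator as $bV$, where $b$ is a Blaschke product and the polynomial $V$ has no zeros in the open disc. Then $|V(0)|=\mathsf M(V)=\mathsf M(U)$.

On the unit circle, expand $z/b(z)=\sum_{t\le1}c_tz^t$, and set $c_t=0$ for $t>1$. The $c_t$ have modulus at most 1 and decay exponentially. They are real if $U$ is real.

The covariates $x_t=c_tv$ produce the output sequence $zV(z)/\prod_i(1-\lambda_iz)$. So $\bar y_t=0$ for $t\le0$, and $|\bar y_1|=\mathsf M(U)$. The forecaster receives the same data from $x$ and $-x$, and the claim follows. ∎

**Lower Bound.** Let $\tau_0,\dots,\tau_w$ be the extreme points of $\mathrm{Ch}_w$, transplanted to $[0,\gamma/(1+\gamma)]$. Put $\lambda_i=\tau_i/(1-\tau_i)\in[0,\gamma]$. At $\tau=1$, the Lagrange basis polynomials alternate in sign and have moduli
$$L_i=\prod_{k\ne i}\frac{1-\tau_k}{|\tau_i-\tau_k|}=\frac{(1+\lambda_i)^w}{|\chi'(\lambda_i)|}.$$
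Interpolating the transplanted Chebyshev polynomial gives $S:=\sum_iL_i=\mathrm{Ch}_w(1+2/\gamma)$. Choose the weights $\alpha_i=L_i/S$.

By Borsuk–Ulam, some unit vector $v=v(U)\in\mathbb R^{w+1}$ has $\phi(v)=\phi(-v)$. Positive homogeneity extends this to all real multiples of $v$. For $\lambda\ge0$ we have $|\lambda-a|\le(1+\lambda)\max(1,|a|)$, so $|U(\lambda_i)|\le\mathsf M(U)(1+\lambda_i)^w$. By (7), $|v_i|\le S\,\mathsf M(U)$ for all $i$. Hence $\mathsf M(U)\ge1/(S\sqrt{w+1})$, and Lemma A.3 applies.

**Upper Bound.** For $0<\beta<1$, take $s=(\lambda+\beta)^w$ and
$$R(\lambda)=\mathrm{Ch}_w\Big(\frac{2(\gamma+\beta)}\gamma\cdot\frac\lambda{\lambda+\beta}-1\Big)\Big/\mathrm{Ch}_w(1+2\beta/\gamma).$$
Since $R(\infty)=1$, the polynomial $p=Rs$ is monic of degree $w$. Its zeros lie in $[0,\gamma]$, and $\|R\|_E=1/\mathrm{Ch}_w(1+2\beta/\gamma)$.

Here $s^*=(1+\beta z)^w$. Let $f=s^*/((1-z)p^*)$ and $\psi=(1-z)f_{<H}/s^*$, so that $q=f_{<H}/f$. The coefficients of $f$ are dominated by those of $(1-z)^{-2w-1}$. Therefore
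$$\|f_{<H}\|_1\le\binom{2w+H}{H-1}.\tag{8}$$
By (4), $\|\psi s^*/(1-\lambda z)\|_1\le2\|f_{<H}\|_1$. Apply (3) and let $\beta\to1$. ∎

### A.3 Proof of Theorem 5.3

Part (a) follows from the propositions above. For part (b) we first prove a weighted Chebyshev estimate and then combine it with Lemma A.3. Put $\theta=\max_{\lambda\in E}|\lambda|<1$.

**Part (a).** Let $R$ be a Blaschke product of degree $w$, and let $\psi=1/p^*$. Then $q=1$ and $\psi s^*$ is a Blaschke product. By (1) and (3),
$$\sqrt{\mathcal R_w^{\rm lin}}\le\frac{1+\pi w}{1-\theta}\|R\|_E.$$
Minimizing over $R$ gives the upper bound.

Conversely, choose $w+1$ nodes in $E$ that maximize $\prod_i\Pi_i$. Each $\Pi_i$ is then the maximum modulus on $E$ of a Blaschke product of degree $w$, so $\Pi_i\ge(\operatorname{caph}E)^w$. Apply Proposition A.2 with $m=(w+1)^{-3/2}(\operatorname{caph}E)^w$ and a suitable $n=O(w)$. The condition $nm^2\le\sigma^2$ holds for large $w$.

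**Tools for Part (b).** Let $\omega_a$ be the harmonic measure of $\Omega$ at $a$. It is a probability measure on $E$. Since $\Omega$ is regular, the balayage identities
$$\int\log|\lambda-\zeta|\,d\omega_a(\zeta)=\log|\lambda-a|-g(a),\qquad\int\log|\lambda-\zeta|\,d\omega_\infty(\zeta)=\log\operatorname{cap}E\tag{9}$$
hold for every $\lambda\in E$ and finite $a\in\Omega$ (Saff and Totik, 1997, §II.4).

The set $X=\{|a|\ge1\}\cup\{\infty\}$ is compact in $\Omega$. By Harnack's inequality, there is an integer $J\ge2$ with $\omega_a\le J\omega_\infty$ for all $a\in X$. The function $\tilde g(a)=g(a)-\log|a|$ is harmonic near $X$, with $\tilde g(\infty)=-\log\operatorname{cap}E$. The maximum principle gives $\tilde g\le g^*$ on $X$.

We also need to discretize measures. Let $\nu$ be a positive measure on $E$ of integer mass $j\ge1$, and let $h$ be continuous on $E$. There are monic polynomials $Q_w$ of degree $jw$, with zeros in $E$, such that
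$$\limsup_{w\to\infty}\max_E\Big(\frac{\log|Q_w|}w+h\Big)\le\sup_{\lambda\in E}\Big(\int\log|\lambda-\zeta|\,d\nu(\zeta)+h(\lambda)\Big).\tag{10}$$
To see this, choose the zeros so that their counting measures, divided by $w$, converge weakly to $\nu$. Then (10) follows from the compactness of $E$ and the joint upper semicontinuity of the integral in $(\lambda,\nu)$.

**Lemma A.4 (Weighted Chebyshev estimate).** For every non-zero polynomial $u$ of degree at most $w$, there is a monic $Q$ of degree $(J-1)w$ with
$$\|uQ\|_E\le\mathsf M(u)\,(\operatorname{cap}E)^{Jw}\,e^{wg^*+o(w)}.$$
The term $o(w)$ is uniform in $u$.

*Proof.* Suppose the bound fails by a factor $e^{cw}$, with $c>0$, along a sequence $u_w$. For $|a|<1$ and $|\lambda|\le1$ we have $|\lambda-a|\le|1-\bar a\lambda|$. Reflecting the zeros inside the disc therefore gives points $a_1,\dots,a_w\in X$ with
$$|u_w(\lambda)|\le\mathsf M(u_w)\prod_{k=1}^w|1-\lambda/a_k|\qquad(\lambda\in E).$$
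Pass to a subsequence along which the empirical measures of these points converge weakly to some $\mu$. The kernel $\log|1-\lambda/a|$ is continuous on $E\times X$. Hence, uniformly on $E$,
$$\frac1w\log\frac{|u_w|}{\mathsf M(u_w)}\le h+o(1),\qquad h(\lambda)=\int\log|1-\lambda/a|\,d\mu(a).$$
The measure $\nu=J\omega_\infty-\int\omega_a\,d\mu(a)$ is positive and has mass $J-1$. By (9), for $\lambda\in E$,
$$\int\log|\lambda-\zeta|\,d\nu(\zeta)+h(\lambda)=J\log\operatorname{cap}E+\int\tilde g\,d\mu\le J\log\operatorname{cap}E+g^*.$$
The polynomials from (10) now give a contradiction. ∎

**Lower Bound in (b).** Let $n=Jw$. Use the diagonal system with equal weights whose $n+1$ nodes maximize $\prod_{i\ne k}|\lambda_i-\lambda_k|$ over $E$. Each $|\chi'(\lambda_i)|$ is then the maximum modulus on $E$ of a monic polynomial of degree $n$, so it is at least $(\operatorname{cap}E)^n$. By (7),
$$\|v(U)\|\le(n+1)^{3/2}\,\|U\|_E\,(\operatorname{cap}E)^{-n}.\tag{11}$$

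For non-zero $u$ of degree at most $w$, let $Q_u$ be the monic polynomial of degree $n-w$ that minimizes $\|v(uQ)\|$. This is a least-squares problem of full column rank. So $Q_u$ is unique, depends continuously on $u$, and satisfies $Q_{-u}=Q_u$.

For a linear projection $\phi$, the map $u\mapsto\phi(v(uQ_u))$ is therefore continuous and odd from the unit sphere of $\mathbb C^{w+1}$ to $\mathbb C^w$. By Borsuk–Ulam it vanishes at some $u$. Put $U=uQ_u$. Since $Q_u$ is monic, $\mathsf M(U)\ge\mathsf M(u)$. By (11) and Lemma A.4,
$$\|v(U)\|\le\mathsf M(u)\,e^{wg^*+o(w)},$$
uniformly in $\phi$. Lemma A.3 gives $\mathcal R_w^{\rm lin}\ge H^{-1}e^{-2wg^*-o(w)}$.

**Upper Bound in (b).** Fix $a\in\Omega$ with $|a|<1$, and let $s=(\lambda-a)^w$. Apply (10) with $\nu=\omega_a$ and $h=-\log|\lambda-a|$. By (9), this gives a monic $p$ of degree $w$, with zeros in $E$, such that $\|R\|_E\le e^{-wg(a)+o(w)}$.

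Here $s^*=(1-az)^w$. Take $f=s^*/p^*$ and $\psi=f_{<H}/s^*$, so that $q=f_{<H}/f$ and $\psi s^*=f_{<H}$. The bound (8) still holds, and its right side is $e^{o(w)}$ because $H=o(w)$. By (3),
$$\sqrt{\mathcal R_w^{\rm lin}}\le\frac{\|R\|_E\,\|f_{<H}\|_1}{1-\theta}\le e^{-wg(a)+o(w)}.$$
Letting $a$ tend to a point of the unit circle where $g=g^*$ completes the proof. ∎
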